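# The price of positional consistency in the travelling salesman problem: the trade-off between routing cost and idle time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Consistent Travelling Salesman Problem* (CTSP) with positional consistency, $m$ routes are planned together and a shared client has the same position in all of its routes. We study the worst-case ratio between the optimal cost and the cost of $m$ independently optimal tours, over feasible instances satisfying the triangle inequality. We also study how this ratio falls when routes may be idle and the horizon is stretched by a factor $\alpha$.

Without idle positions the ratio is $2^m$, up to polynomial factors, and no fixed $\alpha<2$ changes this. It is $4^{(1+o(1))m/(\lfloor\alpha\rfloor+1)}$ for every sufficiently large fixed $\alpha$, and also when $\alpha\to\infty$ with $\alpha\le m^{1/2-\eta}$, for any fixed $\eta>0$. It is $2^{(1+o(1))m/\alpha}$ when $\sqrt{m\log m}\ll\alpha\ll m/\log m$. It is polynomial in $m$ if and only if $\alpha=\Omega(m/\log m)$.

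For the lower bounds we prove that the maximum number of qualitatively independent $k$-partitions of an $m$-set is $4^{(1+o(1))m/k}$, uniformly for $2\le k\le m^{1/2-\eta}$. This was known for fixed $k$, and the exponent $1/2$ cannot be increased.

**Keywords** Travelling salesman problem · Positional consistency · Idle time · Worst-case analysis · Qualitative independence

## 1 Introduction

Routes that share clients can seldom be planned one at a time. A customer may expect to be visited at the same hour every day, and a medical procedure may need several professionals at once. A planner facing such requirements needs to know how much they can cost, and how much of that cost can be recovered by letting workers wait.

[Groër et al., 2009] introduced consistent vehicle routing, and [Kovacs et al., 2014] survey its variants. [Subramanyam and Gounaris, 2016] give an exact method for the CTSP with consistent arrival times, and [Subramanyam and Gounaris, 2017] show computationally that waiting can lower the optimal cost.

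[Gouveia et al., 2023] introduced the positional version, in which the day is divided into slots and a shared task takes the same slot for everyone involved. They compare several compact formulations and report that adding consistent clients tends to widen the linear programming gaps. Their model excludes idle slots, so as to keep shifts short, and they propose idle time as a subject for further work.

In this paper we measure the *price of consistency*, that is, the worst-case ratio between the consistent optimum and the sum of the separate optima. Write $P(m,\alpha)$ for this ratio when idle positions are allowed and the horizon is at most $\alpha$ times the original one. The instances are assumed to be feasible in the original model, with costs satisfying the triangle inequality. Table 1 summarises the results, which hold for both symmetric and asymmetric costs.

Table 1: The price of consistency as $m\to\infty$, for fixed $\eta>0$

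| Horizon | Logarithm to base 2 of the price |
|---|---|
| no idle positions, or fixed $1\le\alpha<2$ | $m+O(\log m)$ |
| fixed $\alpha\ge\alpha_0$, an absolute constant | $(2+o(1))\,m/(\lfloor\alpha\rfloor+1)$ |
| $\alpha\to\infty$ and $\alpha\le m^{1/2-\eta}$ | $(2+o(1))\,m/\alpha$ |
| $\sqrt{m\log m}\ll\alpha\ll m/\log m$ | $(1+o(1))\,m/\alpha$ |
| $\alpha=\Omega(m/\log m)$ | $O(\log m)$ |

The price is therefore exponential in $m/\alpha$, and the base falls from 4 to 2 near $\alpha=\sqrt m$. We are not aware of earlier worst-case results for positional consistency. With an unlimited horizon, consistency only asks for a common order of the clients. That case is the a priori TSP with $m$ equally likely scenarios, for which [van Ee et al., 2018] give a constant-factor approximation for fixed $m$ and symmetric costs. The exponential behaviour is caused by the limit on the horizon.

The base 4 comes from a problem of [Rényi, 1970]. Two partitions of a set are *qualitatively independent* if every part of one meets every part of the other. Let $N(m,k)$ be the largest number of pairwise qualitatively independent partitions of an $m$-set into $k$ parts. Such families are also known as covering arrays of strength two. [Poljak and Tuza, 1989] proved an upper bound implying $N(m,k)\le4^{m/k}$, and [Gargano et al., 1993] proved that its exponent is asymptotically attained for every fixed $k$.

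We need $k$ to grow with $m$, and we prove that the exponent is attained for all $k\le m^{1/2-\eta}$. To our knowledge this is new. For $k>\sqrt m$, not even two such partitions exist.

Section 2 defines the problem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 combines them and derives a consequence for the formulations of [Gouveia et al., 2023]. Section 6 lists what remains open.

## 2 Problem definition and the price of consistency

We are given a depot, a finite set of clients, and non-negative arc costs satisfying the triangle inequality. There are $m\ge2$ routes. Route $l\in[m]=\{1,\dots,m\}$ must visit a non-empty set $V_l$ of clients. The *type* of client $v$ is the non-empty set $\tau(v)=\{l:v\in V_l\}$. We put $H=\max_l|V_l|$. All logarithms written $\log$ have base 2.

A *schedule with horizon $h$* gives every client a position in $[h]$, so that clients with the same position have disjoint types. Each route leaves the depot, visits its clients by increasing position, and returns. The cost of the schedule is the total cost of the routes. A position is *idle* for a route if the route does not use it, but uses an earlier one and a later one. Waiting has no cost.

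The feasible solutions of the CTSP of [Gouveia et al., 2023] are the schedules with horizon $H$ and no idle positions. An instance is *feasible* if it has such a schedule. For a feasible instance we define:

- $\mathrm{OPT}_0$, the optimal value of the CTSP;
- $\mathrm{OPT}_\alpha$, for $\alpha\ge1$, the least cost of a schedule with horizon at most $\alpha H$, idle positions being allowed;
- $M$, the sum over $l$ of the cost of an optimal tour through $V_l$ and the depot.

The prices of consistency are
$$P_0(m)=\sup\frac{\mathrm{OPT}_0}{M},\qquad P(m,\alpha)=\sup\frac{\mathrm{OPT}_\alpha}{M},$$
over all feasible instances with $m$ routes and $M>0$. The number of clients is unrestricted. Clearly $1\le P(m,\alpha)\le P_0(m)$, and $P(m,\alpha)$ is non-increasing in $\alpha$.

Our lower bounds only use *site instances*. Here the clients are distributed among $k$ sites, such as the rooms of a health centre. An arc within a site has cost 0, and every other arc has cost 1. These costs are symmetric, and
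$$M\le m(k+1).\tag{2.1}$$
Replacing the zero costs by a sufficiently small positive value changes the ratios by arbitrarily little.

## 3 Upper bounds

In this section we build cheap schedules by dividing the routes into teams and changing the division rarely. Section 3.1 sets up the method. Sections 3.2 and 3.3 give the bounds with bases 4 and 2, respectively.

### 3.1 Teams and aggregation

Concatenating the $m$ optimal tours and shortcutting gives one tour through all clients, of cost at most $M$. Let $\pi$ be the order in which it visits them.

A *phase* of a schedule is an interval of positions together with pairwise disjoint sets of routes, called *teams*. We require that the type of every client in the interval is contained in a team, and that each team serves its clients one at a time, in the order $\pi$.

**Lemma 3.1.** *A schedule consisting of $F$ phases has cost at most $mFM$.*

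*Proof.* Within a phase, each route visits its clients in the order $\pi$. By the triangle inequality, the closed tour from the depot through these clients costs at most $M$. Each route is a shortcut of at most $F$ such tours. □

The next lemma forgets the identity of the clients and only records how often each team works. Its exchange argument is that of [Eisenbrand and Shmonin, 2006].

**Lemma 3.2.** *Consider a schedule with horizon $h$. Suppose that each client $v$ is given a set $U(v)\supseteq\tau(v)$ from a family of $D$ subsets of $[m]$, and that clients with the same position are given disjoint sets. Then there is a schedule with horizon $h$ and $O(D\log 2D)$ phases.*

*Proof.* Represent each position by a vector in $\{0,1\}^{D+1}$. The first $D$ coordinates indicate which sets are used in it, and the last coordinate is 1. Write the sum of these $h$ vectors as a non-negative integer combination of as few of them as possible, say $F$.

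Suppose that two different subsets of these $F$ vectors have the same sum. After deleting their common members they are disjoint, and both are non-empty because of the last coordinate. Let $c$ be the smallest coefficient in the first subset. Subtracting $c$ from all coefficients in the first subset and adding it to all those in the second gives a shorter representation, a contradiction. Hence $2^F\le(F+1)^{D+1}$, and $F=O(D\log2D)$.

Create one phase for each of the $F$ vectors, with length equal to its coefficient and with the indicated sets as teams. The lengths add up to $h$. Each set $U$ is a team in exactly as many positions as there are clients with $U(v)=U$. Place these clients in those positions, in the order $\pi$. □

**Theorem 3.1.** $P_0(m)\le2^m m^{O(1)}$.

*Proof.* Take a feasible solution of the CTSP and cut the horizon wherever a route starts or ends. This gives at most $2m$ intervals. In each interval, every route uses either all the positions or none.

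Apply Lemma 3.2 to each interval, with $U(v)=\tau(v)$ and $D\le2^m$. A route keeps its number of clients in each interval, so it occupies the same positions as before and has no idle position. Lemma 3.1 gives the bound. □

### 3.2 The bound with base 4

With a longer horizon we can split each position into several new ones. We shall do this so that Lemma 3.2 applies with a much smaller family.

We use the following consequence of the union bound. If a random object meets each of $K$ requirements with probability at least $p$, then some family of at most $1+p^{-1}\ln K$ objects contains, for every requirement, an object meeting it.

For example, say that $W\subseteq[m]$ *separates* $A$ from $B$ if $A\subseteq W$ and $B\cap W=\emptyset$. For disjoint $A$ and $B$, a uniformly random $W$ does so with probability $2^{-|A|-|B|}$. Random separators of this kind are standard; see, for instance, [Håstad and Wigderson, 2007]. There are $3^m$ disjoint pairs, so we obtain:

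**(S)** For every $w\ge0$ there is a family of at most $2^w m^{O(1)}$ sets, closed under complementation, that separates every disjoint pair $A,B$ with $|A|+|B|\le w$.

For integers $q\ge2$ define
$$b(q)=q\log\frac q{q-1}+2(q-2).$$
The first term decreases from 2 towards $\log e$, and is below $1.8$ at $q=3$. Therefore $b$ is increasing, $b(2)=2$, and
$$2q-3<b(q)<2q-2.2\qquad\text{for }q\ge3.\tag{3.1}$$

Fix an integer $k\ge10^5$, and put $\theta=m/k$ and $Q=\lceil\log k\rceil$. A *bin* is a collection of $q$ pairwise disjoint subsets of $[m]$ satisfying one of the following conditions:

- $q=1$;
- $q=2$, and the two sets have total size at most $2\theta$;
- $3\le q\le Q+1$, and each set has size at most $2\theta/b(q)$.

**Lemma 3.3.** *There is a family $\mathcal U$ of at most $4^\theta m^{O(Q^2)}$ subsets of $[m]$ such that the members of every bin have pairwise disjoint supersets in $\mathcal U$.*

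*Proof.* For $q=1$ use $[m]$, and for $q=2$ use (S) with $w=2\theta$. Now fix $q\ge3$, let $\sigma=2\theta/b(q)$, and consider a bin $A_1,\dots,A_q$.

Call a map $Z:[m]\to[q]$ *suitable* if, on each $A_i$, it avoids the value $i$ and takes every other value at least $\lfloor|A_i|/(q-1)\rfloor$ times. A random map avoids the prescribed values with probability at least $(1-1/q)^{q\sigma}$. Given this, the values on $A_i$ have at most $(m+1)^q$ possible frequency vectors, and a balanced one is the most likely. So the map is suitable with probability at least $(1-1/q)^{q\sigma}(m+1)^{-q^2}$. There are at most $(q+1)^m$ bins. Hence a fixed family of at most
$$\Big(\frac q{q-1}\Big)^{q\sigma}m^{O(q^2)}$$
maps contains a suitable map for each of them.

Choose a suitable $Z$ from this family. For $i\ne j$, the set $A_i\setminus Z^{-1}(j)$ has size at most $\sigma\frac{q-2}{q-1}+1$. Use (S), with $w=2\sigma\frac{q-2}{q-1}+2$, to choose a set $W_{ij}$ separating $A_i\setminus Z^{-1}(j)$ from $A_j\setminus Z^{-1}(i)$, with $W_{ji}=[m]\setminus W_{ij}$. Define
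$$U_i=\{l:Z(l)\ne i\}\cap\bigcap_{j\ne i}\big(Z^{-1}(j)\cup W_{ij}\big).$$

Then $A_i\subseteq U_i$. A route $l\in U_i\cap U_j$ would have $Z(l)\notin\{i,j\}$, and would thus belong to $W_{ij}\cap W_{ji}=\emptyset$. So the sets $U_i$ are pairwise disjoint.

Each $U_i$ is determined by $i$, by $Z$ and by only $q-1$ of the separators. The number of possible sets is therefore at most
$$\Big(\frac q{q-1}\Big)^{q\sigma}2^{2(q-2)\sigma}m^{O(q^2)}=2^{b(q)\sigma}m^{O(q^2)}=4^\theta m^{O(q^2)}.$$
Taking the union over $q$ completes the proof. □

**Lemma 3.4.** *Consider pairwise disjoint subsets of $[m]$, called items, of which at most one has size at most $\theta/Q$. The items can be partitioned into at most $k-1$ bins.*

*Proof.* We first try a packing by size. If it uses too many bins, then almost all items have size close to $\theta$, and we pack them differently.

**First packing.** Put the item of size at most $\theta/Q$, if it exists, in a bin of its own. Give any other item, of size $\sigma$, class 1 if $\sigma>\theta$. Otherwise its class is the largest $q\ge2$ with $b(q)\sigma\le2\theta$. By (3.1), no class exceeds $Q+1$.

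Divide the items of class $q$ into *full* bins of $q$ items and at most one smaller bin. Altogether, at most $Q+1$ bins are not full. A full bin of class 1 has total size greater than $\theta$. By (3.1), a full bin of class $q\ge2$ has total size greater than
$$\frac{2q\theta}{b(q+1)}>\frac{2q\theta}{2q-0.2}>\theta+\frac{\theta}{10(Q+1)}.$$

Suppose that this packing has at least $k$ bins. At least $k-Q-1$ are full, and the total size is at most $k\theta$. Hence the amounts by which the full bins exceed $\theta$ add up to at most $(Q+1)\theta$. Consequently there are at most $10(Q+1)^2$ full bins of class at least 2, and at most $10(Q+1)$ items larger than $1.1\theta$.

It follows that at most $11(Q+1)^3$ items have size at most $\theta$. Call an item a *host* if its size lies in $(\theta,1.1\theta]$. The number of hosts is at least
$$k-11(Q+1)-10(Q+1)^2>11(Q+1)^3,$$
where the inequality holds because $k\ge10^5$.

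**Second packing.** Let $x$ be the number of items larger than $\theta$, and $y$ the number with size in $(0.9\theta,\theta]$. Then $x+0.9y<k$. We pack these $x+y$ items as follows.

- If $y\ne1$, leave the $x$ large items alone and pair up the other $y$ as far as possible. This uses $x+\lceil y/2\rceil\le x+0.9y<k$ bins.
- If $y=1$ and $x\le k-2$, leave every item alone.
- If $y=1$ and $x=k-1$, the two smallest of these $k$ items have total size at most $2\theta$. Pair them and leave the others alone.

In every case we use at most $k-1$ bins, and at most one host has been paired. Each remaining item has size at most $0.9\theta$. There are enough unpaired hosts to give one to each such item, and the resulting pairs have total size at most $2\theta$. □

From now on $\alpha_0=10^5$. We have not tried to optimise this constant.

**Theorem 3.2.** *For $\alpha\ge\alpha_0$,*
$$P(m,\alpha)\le4^{m/(\lfloor\alpha\rfloor+1)}\,m^{O(\log^2\alpha)}.$$

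*Proof.* Let $k=\lfloor\alpha\rfloor+1$ and take a schedule with horizon $H$. Call a client *tiny* if its type has size at most $\theta/Q$.

In each position, form items as follows. The type of each client that is not tiny is an item. The types of the tiny clients are merged greedily into items, an item being closed as soon as its size exceeds $\theta/Q$. Apply Lemma 3.4, and give every bin a position of its own. The new horizon is at most $(k-1)H\le\alpha H$.

If $v$ is not tiny, let $U(v)$ be the superset provided by Lemma 3.3 for its bin. If $v$ is tiny, let $U(v)=\tau(v)$. These sets are pairwise disjoint in each new position. The number of possible tiny types is at most
$$\sum_{i\le\theta/Q}\binom mi\le(ekQ)^{\theta/Q}\le4^\theta,$$
since $k\le2^Q$ and $eQ\le2^Q$. Lemmas 3.2 and 3.1 now give the result. □

### 3.3 The bound with base 2

When $\alpha$ is well above $\sqrt m$, the clients that must be served in parallel have such small types that randomly chosen ones rarely conflict. We can then ignore the original schedule and form the teams by a standard planting, or size-biasing, argument.

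**Lemma 3.5.** *Let $q\ge2$ be a power of two, and let $s,\varepsilon>0$. Consider $n\ge2sH/\varepsilon$ clients whose types have size less than $2s/q$. There are at least $(1-2\varepsilon)q$ pairwise disjoint teams, each containing the types of at least $\lambda=\varepsilon2^{-s}n$ of these clients.*

*Proof.* Let $f(U)$ be the number of these clients whose type is contained in $U$. Choose $q$ of the clients independently and uniformly, and let $A_1,\dots,A_q$ be their types. Form teams $U_1,\dots,U_q$ as follows. A route lying in $A_i$ and in no other $A_j$ joins $U_i$. A route lying in no $A_j$ joins a uniformly random team, independently of the others. The remaining routes join no team.

Fix $i$ and condition on the sets $A_j$ with $j\ne i$. Their union $B$ has fewer than $2s$ routes, so it meets the types of at most $2sH\le\varepsilon n$ clients. Thus $A_i$ meets $B$ with probability at most $\varepsilon$.

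Let $U$ contain each route outside $B$ independently with probability $1/q$. Given $A_i=A$ with $A\cap B=\emptyset$, the team $U_i$ is distributed as $U$ conditioned on $A\subseteq U$. This event has probability $q^{-|A|}\ge q^{-2s/q}\ge2^{-s}$, because $q^2\le2^q$ for powers of two. Summing over the $n$ clients,
$$\Pr[A_i\cap B=\emptyset,\ f(U_i)<\lambda]\le\frac{2^s}n\sum_v\Pr[\tau(v)\subseteq U,\ f(U)<\lambda]=\frac{2^s}n\,\mathbb E\big[f(U)\mathbf 1_{f(U)<\lambda}\big]\le\varepsilon.$$
The expected number of teams with $f(U_i)\ge\lambda$ is therefore at least $(1-2\varepsilon)q$. □

**Theorem 3.3.** *Let $\alpha\le m$, and suppose that $\varepsilon=\sqrt{8m\log 2m}\,/\alpha$ is at most $1/8$. Then*
$$P(m,\alpha)\le2^{(1+4\varepsilon)m/\alpha}\,m^{O(1)}.$$

*Proof.* Put $s=(1+4\varepsilon)m/\alpha$, so that $1\le s\le m$. Let $q(v)$ be the least of the numbers $1,2,4,\dots$ with $q(v)|\tau(v)|\ge s$. Group the clients by this value. There are at most $\log2m$ groups with $q\ge2$, and
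$$\sum_v\frac1{q(v)}\le\frac1s\sum_v|\tau(v)|\le\frac{mH}s.\tag{3.2}$$

Serve the group with $q=1$ in one phase, with the single team $[m]$. In a group with $q\ge2$, all types have size less than $2s/q$. While at least $2sH/\varepsilon$ of its clients remain, apply Lemma 3.5 to them. Create a phase of length $\lceil\lambda\rceil$ in which each team provided by the lemma serves $\lceil\lambda\rceil$ clients. When fewer clients remain, serve them in one phase with the single team $[m]$.

Each use of the lemma removes at least a fraction $\varepsilon2^{-s}$ of the remaining clients. A group starts with at most $mH$ clients, and the lemma is only used while at least $H$ remain. It is therefore used at most $1+\varepsilon^{-1}2^s\ln m$ times per group. As $\varepsilon^{-1}\le m$, there are at most $2^sm^{O(1)}$ phases.

The phases obtained from the lemma serve at least $(1-2\varepsilon)q$ clients per position. By (3.2) and $s\le2m/\alpha$, the horizon is at most
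$$\frac{mH}{(1-2\varepsilon)s}+\frac{2sH\log2m}\varepsilon\le\frac{\alpha H}{1+\varepsilon}+\frac{\varepsilon\alpha H}2\le\alpha H.$$
Lemma 3.1 completes the proof. □

## 4 Lower bounds

In this section we describe two families of site instances. The first is built from qualitatively independent partitions and matches Theorems 3.1 and 3.2. The second matches Theorem 3.3.

### 4.1 Qualitatively independent partitions

We write a partition of $[m]$ into $k$ parts as a word of length $m$ over $\mathbb Z_k$. Two words $x,x'$ *show* the ordered pair $(i,j)$ if $x_l=i$ and $x'_l=j$ for some $l$. Thus $N(m,k)$ is the largest size of a set of words in which any two distinct words show all $k^2$ pairs.

The construction has two steps:

i) We colour a set of short blocks in several ways. Two blocks with the same colour in the $a$-th colouring show all pairs of different letters with sum $a$.

ii) We combine many blocks using a single system of parity checks that serves all the colourings at once.

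The second step is inspired by the concatenation argument of [Gargano et al., 1993, 1994], which meets two requirements at the first and the last block where two sequences differ. We arrange the blocks in a box of higher dimension, which has many extreme directions. To keep the box small we use lattice points on a sphere, as in [Behrend, 1946]. We begin with this second step.

**Lemma 4.1.** *Let $\Omega$ be a finite set, and let $\chi_a:\Omega\to\mathbb Z_R$, $a\in\mathcal A$, be at most $k$ colourings. Let $d\ge3$ and $u\ge1$ be integers, and put $w=\lceil(dk)^{1/(d-2)}\rceil$. There is a set of at least*
$$|\Omega|^{u^d}\big/R^{(u+w)^d}$$
*arrays $(y_z)_{z\in[u]^d}$ with entries in $\Omega$ and with the following property. For any two distinct arrays $y,y'$ in the set and every $a\in\mathcal A$, there is a $z$ such that $y_z\ne y'_z$ and $\chi_a(y_z)=\chi_a(y'_z)$.*

*Proof.* The points of $[w]^d$ have at most $dw^2$ different squared norms. Hence some sphere centred at the origin contains at least $w^{d-2}/d\ge k$ of them. Choose distinct points $v_a$, $a\in\mathcal A$, among these. Then
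$$\langle v_a,v_{a'}\rangle<\langle v_a,v_a\rangle\qquad\text{for }a'\ne a.\tag{4.1}$$

For an array $y$ and a point $p\in\mathbb Z^d$, define the check sum
$$S_p(y)=\sum_{a:\ p+v_a\in[u]^d}\chi_a(y_{p+v_a})\in\mathbb Z_R.$$
At most $(u+w)^d$ of these sums have any terms. By the pigeonhole principle, there is a set of arrays of the stated size on which every check sum is constant.

Let $y\ne y'$ belong to this set, and fix $a$. Among the points $z$ with $y_z\ne y'_z$, choose one minimising $\langle v_a,z\rangle$, and let $p=z-v_a$. By (4.1), every point $p+v_{a'}$ with $a'\ne a$ has a smaller inner product with $v_a$ than $z$ has. So the arrays agree at all such points in the box. The equality $S_p(y)=S_p(y')$ then reduces to $\chi_a(y_z)=\chi_a(y'_z)$. □

We now define the blocks. Fix $0<\varepsilon\le1/10$, and put
$$\delta=2\varepsilon+\operatorname{ent}(\varepsilon)<1,$$
where $\operatorname{ent}$ is the binary entropy function. Let $G$ be a 2-transitive group of permutations of $\mathbb Z_k$ containing all the reflections $\rho_a:i\mapsto a-i$. Fix a set $C\subseteq\mathbb Z_k$ of size $1+\lfloor\varepsilon(k-1)\rfloor$ and an integer $r\ge1$. Put $t=r|C|/k$, so that $\varepsilon r/2\le t\le r$.

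An element $g=(g_1,\dots,g_r)\in G^r$ defines a word of length $r|C|=tk$, called its *block*. The letter in coordinate $(e,c)\in[r]\times C$ is $g_e(c)$. Let $I_i(g)=\{e:i\in g_e(C)\}$, and let $\Omega$ consist of the elements $g\in G^r$ such that, for all $i\ne j$,
$$\big||I_i(g)|-t\big|\le\varepsilon t,\qquad|I_i(g)\cap I_j(g)|\le2\varepsilon t.\tag{4.2}$$

For a uniformly random $g$, both cardinalities in (4.2) are binomial. By 2-transitivity their means are $t$ and $t(|C|-1)/(k-1)\le\varepsilon t$. Hoeffding's inequality gives
$$|\Omega|\ge\big(1-2k^2\exp(-\varepsilon^4r/2)\big)|G|^r.\tag{4.3}$$
Finally, let $\mathcal A=\{i+j:i,j\in\mathbb Z_k,\ i\ne j\}$.

**Lemma 4.2.** *For every $a\in\mathcal A$, the set $\Omega$ can be coloured with at most $k\,4^{-(1-\delta)t}|G|^r$ colours so that the blocks of any two distinct elements of the same colour show every pair $(i,j)$ with $i\ne j$ and $i+j=a$.*

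*Proof.* For $E\subseteq[r]$, let $g^E$ be obtained from $g$ by replacing $g_e$ with $\rho_a\circ g_e$ for all $e\in E$. Since $\rho_a$ has order two, these operations divide $G^r$ into orbits of size $2^r$.

Fix $g\in\Omega$ and a pair $(i,j)$ as in the statement. Suppose that $g^E\in\Omega$ and that the blocks of $g$ and $g^E$ do not show $(i,j)$. Then $E$ misses $I_i(g)$, because $\rho_a(i)=j$. Consequently $I_i(g^E)$ is the disjoint union of $I_i(g)$ and $E\cap I_j(g)$. By (4.2), applied to both $g$ and $g^E$, we obtain $|E\cap I_j(g)|\le2\varepsilon t$.

We also have $|I_i(g)\cup I_j(g)|\ge(2-4\varepsilon)t$ and $|I_j(g)|\le2t$. The number of possible sets $E$ is therefore at most
$$2^{r-(2-4\varepsilon)t}\cdot2^{2t\operatorname{ent}(\varepsilon)}=2^r4^{-(1-\delta)t}.$$
This count includes $E=\emptyset$.

Say that two distinct elements of $\Omega$ in the same orbit *conflict* if they fail to show one of the required pairs. The relation is symmetric, because $(j,i)$ is required whenever $(i,j)$ is. There are at most $k$ required pairs, so greedy colouring of the conflict graph uses at most $k2^r4^{-(1-\delta)t}$ colours in each orbit. Using different colours for the $|G|^r/2^r$ orbits proves the lemma. □

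**Theorem 4.1.** *Fix $0<\eta<1/2$. As $m\to\infty$, uniformly for $2\le k\le m^{1/2-\eta}$,*
$$\log N(m,k)=(2+o(1))\,\frac mk.$$

*Proof.* We recall the upper bound. The two smallest parts $A,B$ of a partition have total size at most $2m/k$. A random set separates $A$ from $B$ with probability at least $4^{-m/k}$. For qualitatively independent partitions these events are mutually exclusive, so $N(m,k)\le4^{m/k}$.

For the lower bound fix $\varepsilon$ as above. Implied constants may depend on $\varepsilon$ and $\eta$. If $k$ exceeds a suitable constant, the prime number theorem gives a prime in $[k,(1+\varepsilon)k]$. Merging letters preserves qualitative independence, so we may replace $k$ by this prime, losing a factor of at most $1+\varepsilon$ in the exponent. We then let $G$ be the affine group of $\mathbb Z_k$, of order $k(k-1)$. For the remaining, bounded, values of $k$ we let $G$ be the symmetric group. In both cases $k\le2m^{1/2-\eta}$ and $\log|G|=O(\log m)$.

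Take $r=\lceil\log^2m\rceil$ and $R=\lfloor k4^{-(1-\delta)t}|G|^r\rfloor$. Then $\log2k=o(t)$. For large $m$ we have $|\Omega|\ge|G|^r/2$ by (4.3), and $1\le R\le|G|^r$.

Take $d=\lceil1/\eta\rceil$, and let $u$ be the largest integer with $u^dtk+k\le m$. For large $m$,
$$u\ge m^{(1+\eta)/(2d)},\qquad w=O\big(m^{(1/2-\eta)/(d-2)}\big)=O\big(m^{1/(2d)}\big).$$
Writing $L=u^d$ and $L'=(u+w)^d$, it follows that
$$Lt=(1-o(1))\frac mk,\qquad\frac{L'-L}L=O\big(m^{-\eta/(2d)}\big).\tag{4.4}$$

Apply Lemma 4.1 to the colourings of Lemma 4.2. Turn each array into a word by concatenating its blocks, appending the letters $0,1,\dots,k-1$, and padding with zeros to length $m$. The words of two distinct arrays show every pair $(i,j)$ with $i\ne j$, by the two lemmas with $a=i+j$. The appended letters show the pairs $(i,i)$. Therefore
$$\begin{aligned}\log N(m,k)&\ge L\log|\Omega|-L'\log R\\&\ge L\big(2(1-\delta)t-\log2k\big)-(L'-L)\,r\log|G|\\&=\big(2(1-\delta)-o(1)\big)\frac mk.\end{aligned}$$
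The last step uses (4.4), $r\le2t/\varepsilon$ and $\log|G|=O(\log m)$. Since $\delta\to0$ as $\varepsilon\to0$, the theorem follows. □

### 4.2 The instances for base 4

Take $N\ge2$ pairwise qualitatively independent words of length $m$ over $\mathbb Z_k$. For each word $x$ and letter $i$, create a client at site $i$ with type $\{l:x_l=i\}$. Every route has exactly one client from each word, so $H=N$. Giving each word its own position yields a feasible solution of the CTSP.

**Theorem 4.2.** *If $k>\alpha\ge1$ and $N(m,k)\ge2$, then*
$$P(m,\alpha)\ge\frac{(1-\alpha/k)N(m,k)-1}{m(k+1)}.$$

*Proof.* Use the instance above with $N=N(m,k)$, and consider a schedule with horizon at most $\alpha N$. Clients from different words have intersecting types, so they never share a position. Hence at most $\alpha N/k$ words have their $k$ clients in $k$ different positions. For each of the other words, mark one position holding at least two of its clients. At least $(1-\alpha/k)N$ positions are marked.

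Let $p<p'$ be consecutive marked positions. Choose a client in position $p$, and a client in position $p'$ at a different site. Some route visits both, and it uses an arc of cost 1 between positions $p$ and $p'$. These traversals are distinct for different pairs of consecutive marked positions. The result follows from (2.1). □

### 4.3 The instances for base 2

For $\alpha>\sqrt m$ the previous instances do not exist. We replace them by instances in which every small set of routes has to meet at every site.

**Theorem 4.3.** *For all $\alpha\ge1$, we have $P(m,\alpha)\ge2^{m/(\alpha+2)}/(12m)$.*

*Proof.* Let $k=\lceil\alpha\rceil+1$ and $\sigma=\lfloor m/k\rfloor-1$. If $\sigma<1$, the claimed bound is less than 1. Otherwise take $k$ sites, one *resident* route for each site, and $n=k\sigma$ *mobile* routes. Any further routes are copies of a resident route.

For each ordered partition $(S_1,\dots,S_k)$ of the mobile routes into sets of size $\sigma$, create $k$ clients. The $i$-th lies at site $i$ and requires the routes of $S_i$ and the resident of that site. Giving each partition its own position shows that the instance is feasible, with $H$ equal to the number of partitions. Each pair $(i,S)$ of a site and a $\sigma$-set of mobile routes has $H/\binom n\sigma$ clients.

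Consider a schedule with horizon at most $\alpha H$. A mobile route is *present* at site $i$ in position $p$ if its last client up to and including position $p$ lies at site $i$. Each maximal period of presence starts with an *arrival*, which costs 1.

Call a client *crowded* if more than $n/2$ mobile routes are present at its site when it is served. Only one site at a time can hold that many routes, and each site serves at most one client per position because of its resident. So at most $\alpha H$ clients are crowded, and at least $(k-\alpha)H\ge H$ are not. Hence at least $\binom n\sigma$ pairs $(i,S)$ have a client that is not crowded. Choose one such client for each of these pairs. Charge it to the latest of the arrivals that began the current stays of the routes of $S$ at site $i$, breaking ties arbitrarily.

Fix an arrival, of route $l$ say, and let $p$ be the first position of a client charged to it. If a client with set $S$ is charged to this arrival, then $l\in S$. Moreover, all routes of $S$ arrived no later than $l$ and stayed until that client was served, so they are all present in position $p$. At most $n/2$ routes are present then. The number of clients charged to the arrival is thus at most
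$$\binom{\lfloor n/2\rfloor-1}{\sigma-1}\le2^{1-\sigma}\binom{n-1}{\sigma-1}=\frac{2^{1-\sigma}}k\binom n\sigma.$$

There are therefore at least $k2^{\sigma-1}$ arrivals. By (2.1), the ratio to $M$ is at least $2^\sigma/(3m)$. Finally, $\sigma\ge m/(\alpha+2)-2$. □

## 5 The trade-off and the linear programming gaps

We can now state the main result.

**Theorem 5.1.** *Consider feasible instances of the CTSP whose costs satisfy the triangle inequality. Fix $0<\eta<1/2$, let $\alpha_0=10^5$, and let $m\to\infty$. The following statements hold, whether or not the costs are required to be symmetric.*

*(a) $\log P_0(m)=m+O(\log m)$, and the same holds for $P(m,\alpha)$ with fixed $1\le\alpha<2$.*

*(b) If $\alpha\ge\alpha_0$ is fixed, or if $\alpha\to\infty$ with $\alpha\le m^{1/2-\eta}$, then*
$$\log P(m,\alpha)=(2+o(1))\frac m{\lfloor\alpha\rfloor+1}.$$
*The lower bound holds for every fixed $\alpha\ge1$.*

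*(c) If $\alpha/\sqrt{m\log m}\to\infty$ and $\alpha=o(m/\log m)$, then*
$$\log P(m,\alpha)=(1+o(1))\frac m\alpha.$$

*(d) For all $\alpha\ge1$, we have $2^{m/(\alpha+2)}/(12m)\le P(m,\alpha)\le2^{O(m/\alpha)}m^{O(1)}$. In particular, $P(m,\alpha)$ is polynomially bounded if and only if $\alpha=\Omega(m/\log m)$.*

*Proof.* (a) The upper bound is Theorem 3.1. For the lower bound, take all binary words of length $m-2$ with $\lfloor(m-2)/2\rfloor$ ones, and append the letters $0,1$. This shows that $N(m,2)\ge2^{m-2}/m$. Apply Theorem 4.2 with $k=2$, and use $P_0(m)\ge P(m,1)$.

(b) The upper bound is Theorem 3.2, since $\log^3m=o(m/\alpha)$. For the lower bound combine Theorems 4.1 and 4.2. For fixed $\alpha$ take $k=\lfloor\alpha\rfloor+1$. For $\alpha\to\infty$ take $k=\lceil\alpha\rceil+1$, so that $1-\alpha/k\ge1/k$ and $k\le m^{1/2-\eta/2}$ for large $m$.

(c) This follows from Theorems 3.3 and 4.3, since $\varepsilon\to0$ and $\log m=o(m/\alpha)$.

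(d) The lower bound is Theorem 4.3. For the upper bound use Theorem 3.1 when $\alpha<\alpha_0$, Theorem 3.2 when $\alpha_0\le\alpha\le m^{2/3}$, Theorem 3.3 when $m^{2/3}<\alpha\le m$, and monotonicity when $\alpha>m$. □

The same instances limit what the known formulations can achieve. In the Picard and Queyranne model $PQ$ of [Gouveia et al., 2023], the variable $z_{ij}^{pl}$ indicates that route $l$ uses arc $(i,j)$ in position $p$. The routes are linked only by the constraints
$$\sum_iz_{ij}^{pl}=\sum_iz_{ij}^{pl'}\qquad\text{for all }p\text{ and all }j\in V_l\cap V_{l'}.\tag{5.1}$$
Let $LP^*$ be the value of the linear programming relaxation of $PQ$ after adding every inequality that is valid for a single route taken in isolation. These include all subtour elimination constraints. By the dominance relations of that paper, $LP^*$ is at least the bound of each model compared in its Section 3.

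**Theorem 5.2.** *Over feasible instances with $m$ routes, $M>0$ and costs satisfying the triangle inequality, the supremum of $\mathrm{OPT}_0/LP^*$ is $2^{m+O(\log m)}$.*

*Proof.* We have $LP^*\ge M$, so Theorem 3.1 gives the upper bound.

In the instances used for Theorem 5.1(a), every route has exactly $H$ clients. For each route, take the client sequence of an optimal tour and average the incidence vectors of its $H$ cyclic shifts. This point satisfies all inequalities valid for that route. Every client has weight $1/H$ in every position, so (5.1) holds. By the triangle inequality, each shift costs at most twice the optimal tour. Hence $LP^*\le2M$, whereas $\mathrm{OPT}_0\ge2^{m-O(\log m)}M$. □

## 6 Conclusions

We studied the worst-case price of positional consistency under the triangle inequality, as a function of the number of routes and the length of the horizon. The price is exponential in $m/\alpha$. Its base is 4 for large $\alpha$ up to $m^{1/2-\eta}$, and 2 from just above $\sqrt m$ until the price approaches polynomial size. No strengthening of the single-route constraints of the $PQ$ model removes its exponential worst-case gap, so inequalities that reduce it must involve several routes.

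Three questions remain open:

- For fixed $2\le\alpha<\alpha_0$ we have only proved the lower bound in Theorem 5.1(b). We conjecture that it is tight there too.
- Near $\alpha=\sqrt m$, our bounds place $\log P(m,\alpha)$ between $(1-o(1))m/\alpha$ and $(2+o(1))m/\alpha$, without describing the transition.
- When $\alpha=\Omega(m/\log m)$ we have shown that the price is at most polynomial, but not determined its order.

Finally, our extremal instances have exponentially many clients, each shared by many routes. They show what can be guaranteed for arbitrary consistency configurations, and do not predict the cost of a typical healthcare schedule.
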